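\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=24mm]{geometry}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}

\newcommand{\bx}{\bm{x}}
\newcommand{\bu}{\bm{u}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\lf}{\mathrm{le}}
\newcommand{\an}{\mathrm{an}}
\newcommand{\RV}{\mathrm{RV}}

\begin{document}

\title{Maximal tail dependence of nested Archimedean copulas with regularly varying generators:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximal tail concordance measure (MTCM) of a copula is the largest value of its tail copula on vectors whose coordinates multiply to one. For nested Archimedean copulas whose generators are completely monotone and regularly varying with negative indices, Koike, Hofert and Tsunekawa found a recursion and a closed form for the MTCM, and identified its unique maximizer. Their proof solves a family of constrained optimization problems at each vertex of the nesting tree. This paper gives a shorter proof of the whole theorem. After an explicit rescaling, the tail copula at each internal vertex is a weighted power mean of those at its children. Bounding these means by geometric means gives a telescoping product, from which the value, the maximizer and its uniqueness follow together. The tail copula itself is obtained from the definition of regular variation and the Lipschitz property of copulas.
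\end{abstract}

\noindent\emph{MSC classification:} 60E05, 62G32, 62H20.\\
\emph{Keywords:} Nested Archimedean copula; power mean; regular variation; tail copula.

\section{Introduction}

Copulas describe the dependence within a random vector separately from its margins; see \citet{nelsen2006} for an introduction. For a bivariate copula $C$, the usual summary of dependence near the origin is the \emph{tail dependence coefficient}
\begin{align*}
  \lambda(C)=\lim_{t\downarrow0}\frac{C(t,t)}{t},
\end{align*}
which goes back to \citet{sibuya1960}. It is based on squares. When $C$ is not exchangeable, a rectangle of the same area can carry considerably more probability.

\citet{furman2015} therefore studied paths of maximal dependence, and \citet{koike2023} defined the \emph{maximal tail concordance measure (MTCM)} by maximizing the tail copula \citep{schmidt2006} over rectangles of unit area. The two approaches are connected in \citet{koike2026b}. The MTCM was extended to arbitrary dimensions by \citet{koike2026a}, and \citet{hofert2026} have since applied it to compound copulas.

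An important non-exchangeable class is that of nested Archimedean copulas \citep{joe1997,mcneil2008}, which are built by composing Archimedean copulas along a rooted tree; see \citet{okhrin2013} for several of their tail dependence indices. For completely monotone generators that are regularly varying with negative indices, \citet[Theorem~2]{koike2026a} determined the MTCM and its unique maximizer on every finite tree. Their proof, the only one we know of, is a dynamic program. It maximizes the tail copula of each subtree for every prescribed volume and then optimizes the allocation of volume among the subtrees.

Our purpose is to prove this theorem, under the same assumptions, without those optimization problems. We divide the tail copula at each vertex $v$ by an explicit constant. If $d(v)$ denotes the number of leaves below $v$, the rescaled values $m_v$ satisfy
\begin{align*}
  m_v^{d(v)}\le\prod_{w\text{ child of }v}m_w^{d(w)}
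\end{align*}
by the arithmetic--geometric mean (AM--GM) inequality. In the product of these inequalities, everything cancels except the root and the leaves. Equality holds exactly when all $m_v$ agree, and this identifies the maximizer.

The ingredients have precedents. \citet{koike2026a} already use the AM--GM inequality, with the same weights, in their allocation step. Rescaling a sum of powers into a weighted mean is familiar in economics as the calibrated share form of a constant elasticity of substitution function; see \citet{rutherford2002}. The Archimedean tail copula is well known; see \citet[Theorem~3.1]{charpentier2009} and \citet[Theorem~2.1]{li2024}, whose normalization by the inverse generator we also use. The insensitivity of tail limits to small perturbations of the arguments is standard as well; compare the uniform tail expansions of \citet{jaworski2006}. The contribution of this paper is the shorter argument, and the formulas are those of \citet{koike2026a}.

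Section~\ref{sec:tail} recalls the MTCM and provides the one limit that we need. That limit also covers Archimax copulas with the same type of generator. Section~\ref{sec:nested} treats nested Archimedean copulas and compares the two proofs, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{sec:proofs} contains the proofs.

\section{Tail copulas and the MTCM}\label{sec:tail}

The \emph{(lower) tail copula} of a $d$-dimensional copula $C$ is
\begin{align*}
  \Lambda(\bx;C)=\lim_{t\downarrow0}\frac{C(t\bx)}{t},\qquad \bx\in(0,\infty)^d,
\end{align*}
provided that all these limits exist. We regard the identity on $[0,1]$ as the copula of dimension one.

\begin{Definition}[MTCM; \citealp{koike2026a}]
Write $\mathcal B=\{\bm b\in(0,\infty)^d: b_1\cdots b_d=1\}$. If $C$ has a tail copula, its MTCM is
\begin{align*}
  \lambda^\ast(C)=\sup_{\bm b\in\mathcal B}\Lambda(\bm b;C).
\end{align*}
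A point of $\mathcal B$ that attains the supremum is called a \emph{maximizer}.
\end{Definition}

Let $\Psi_\infty$ be the set of \emph{completely monotone generators}. These are the continuous functions $\psi:[0,\infty)\to[0,1]$ with $\psi(0)=1$, $\psi(\infty)=0$ and $(-1)^n\psi^{(n)}\ge0$ on $(0,\infty)$ for all $n\ge0$. Each is a decreasing bijection from $[0,\infty)$ onto $(0,1]$, and we set $\psi^{-1}(0)=\infty$. We write $\psi\in\RV_{-\alpha}$, and call $\psi$ \emph{regularly varying} with index $-\alpha$, if
\begin{align}\label{eq:rv}
  \lim_{z\to\infty}\frac{\psi(sz)}{\psi(z)}=s^{-\alpha}\qquad\text{for every }s>0.
\end{align}

For $\psi\in\Psi_\infty$ and any dimension $k$, consider
\begin{align*}
  C_{\psi,\ell}(\bu)=\psi\bigl(\ell(\psi^{-1}(u_1),\dots,\psi^{-1}(u_k))\bigr),\qquad \bu\in[0,1]^k.
\end{align*}
If $\ell(\bm s)=s_1+\dots+s_k$, this is a copula \citep{kimberling1974}, called \emph{Archimedean}. Only this case is needed for the main theorem. More generally, $C_{\psi,\ell}$ is a copula, called \emph{Archimax}, whenever $\ell$ is the stable tail dependence function of an extreme value copula \citep{charpentier2014}. Such an $\ell$ is convex and homogeneous of degree one, with $\max_i s_i\le\ell(\bm s)\le\sum_i s_i$.

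The next result allows errors of order $o(t)$ in the arguments, so that it can be applied repeatedly along a tree.

\begin{Proposition}[Tail limit with perturbed arguments]\label{prop:limit}
Let $C_{\psi,\ell}$ be a $k$-dimensional Archimedean or Archimax copula with $\psi\in\Psi_\infty\cap\RV_{-\alpha}$, $\alpha>0$. Suppose that $u_i(t)=ty_i+o(t)$ as $t\downarrow0$, where $y_i>0$, $i=1,\dots,k$. Then
\begin{align*}
  C_{\psi,\ell}(u_1(t),\dots,u_k(t))=t\,\ell\bigl(y_1^{-1/\alpha},\dots,y_k^{-1/\alpha}\bigr)^{-\alpha}+o(t).
\end{align*}
\end{Proposition}

As a by-product, we recover Theorem~1 of \citet{koike2026a}, using their change of variables.

\begin{Corollary}[MTCM for Archimax copulas]\label{cor:archimax}
Let $C_{\psi,\ell}$ be a $d$-dimensional Archimax copula with $\psi\in\Psi_\infty\cap\RV_{-\alpha}$, $\alpha>0$. Then
\begin{align*}
  \lambda^\ast(C_{\psi,\ell})=\max_{\bm b\in\mathcal B}\ell\bigl(b_1^{-1/\alpha},\dots,b_d^{-1/\alpha}\bigr)^{-\alpha}=\Bigl\{\min_{\bm z\in\mathcal B}\ell(\bm z)\Bigr\}^{-\alpha}.
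\end{align*}
The substitution $z_j=b_j^{-1/\alpha}$ maps the maximizers bijectively onto the minimizers of $\ell$ on $\mathcal B$.
\end{Corollary}

\section{MTCM for nested Archimedean copulas}\label{sec:nested}

\subsection{The model and its tail copula}

Consider a finite tree with root $r$, vertex set $\mathcal V$, leaves $\mathcal L=\{1,\dots,d\}$, $d\ge2$, and internal vertices $\mathcal I=\mathcal V\setminus\mathcal L$. We keep the notation of \citet{koike2026a}. The parent of $v$ is $\pa(v)$, and its set of children is $\ch(v)$. The subtree rooted at $v$ has internal vertices $\mathcal I_v$ and leaves $\lf(v)$, and $d(v)=|\lf(v)|$. Thus $d(j)=1$ for $j\in\mathcal L$, and $d(v)=\sum_{w\in\ch(v)}d(w)$ for $v\in\mathcal I$. For $j\in\lf(v)$, the vertices lying strictly between $v$ and $j$ form the set $\an_v(j)$. Empty products equal $1$.

Each internal vertex carries a generator, and we assume throughout this section that
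\begin{align}\label{eq:assumption}
  \psi_v\in\Psi_\infty\cap\RV_{-\alpha_v}\quad\text{with }\alpha_v>0,\qquad v\in\mathcal I.
\end{align}
Starting from $C_j(u_j)=u_j$ at the leaves, set
\begin{align*}
  C_v(\bu_{\lf(v)})=\psi_v\biggl(\,\sum_{w\in\ch(v)}\psi_v^{-1}\bigl(C_w(\bu_{\lf(w)})\bigr)\biggr),\qquad v\in\mathcal I.
\end{align*}
When these functions are copulas, $C_r$ is called a \emph{nested Archimedean copula}. \citet{koike2026a} ensure this through the condition of \citet{mcneil2008} that $(\psi_{\pa(v)}^{-1}\circ\psi_v)'$ be completely monotone for all $v\in\mathcal I\setminus\{r\}$. That condition plays no further role below.

Applying Proposition~\ref{prop:limit} at each internal vertex gives the tail copulas, as in \citet[Proposition~5]{koike2026a}.

\begin{Proposition}[Tail copulas along the tree]\label{prop:tree}
Under~\eqref{eq:assumption}, the tail copula $\Lambda_v=\Lambda(\cdot\,;C_v)$ exists and is strictly positive for every $v\in\mathcal V$. It satisfies $\Lambda_j(x_j)=x_j$ for $j\in\mathcal L$ and
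\begin{align}\label{eq:tail:recursion}
  \Lambda_v(\bx_{\lf(v)})^{-1/\alpha_v}=\sum_{w\in\ch(v)}\Lambda_w(\bx_{\lf(w)})^{-1/\alpha_v},\qquad v\in\mathcal I.
\end{align}
\end{Proposition}

\subsection{The MTCM and its maximizer}

We now introduce the constants that turn the sum in~\eqref{eq:tail:recursion} into an average with weights $d(w)/d(v)$. If $v=v_0,v_1,\dots,v_n=w$ is the path from $v$ down to a vertex $w$ of its subtree, let
\begin{align}\label{eq:c}
  c_{v,w}=\prod_{k=1}^{n}\biggl\{\frac{d(v_{k-1})}{d(v_k)}\biggr\}^{\alpha_{v_{k-1}}}.
\end{align}
In particular, $c_{v,v}=1$.

\begin{Proposition}[Sharp product bound]\label{prop:bound}
Under~\eqref{eq:assumption}, for every $v\in\mathcal I$ and $\bx\in(0,\infty)^{\lf(v)}$,
\begin{align}\label{eq:bound}
  \Lambda_v(\bx)^{d(v)}\le\prod_{j\in\lf(v)}\frac{x_j}{c_{v,j}}.
\end{align}
Equality holds if and only if $\bx$ is a positive multiple of $(c_{v,j})_{j\in\lf(v)}$.
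\end{Proposition}

The right-hand side of~\eqref{eq:bound} is constant on $\mathcal B$, and the ray on which equality holds meets $\mathcal B$ exactly once. Writing out this constant and this point gives the main theorem.

\begin{Theorem}[MTCM for nested Archimedean copulas; \citealp{koike2026a}, Theorem~2]\label{thm:main}
Let $C_r$ be a nested Archimedean copula whose generators satisfy~\eqref{eq:assumption}. Write $\lambda_v^\ast=\lambda^\ast(C_v)$ for $v\in\mathcal V$, so that $\lambda_j^\ast=1$ at the leaves. For every $v\in\mathcal I$:
\begin{enumerate}[label=(\roman*)]
\item The MTCM obeys the recursion
\begin{align*}
  \lambda_v^\ast=d(v)^{-\alpha_v}\prod_{w\in\ch(v)}\bigl\{d(w)^{\alpha_v}\lambda_w^\ast\bigr\}^{d(w)/d(v)}.
\end{align*}
\item Explicitly,
\begin{align*}
  \lambda_v^\ast=d(v)^{-\alpha_v}\prod_{w\in\mathcal I_v\setminus\{v\}}d(w)^{(\alpha_{\pa(w)}-\alpha_w)d(w)/d(v)}.
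\end{align*}
\item There is exactly one maximizer $\bm b_v^\ast$ for $C_v$, and its coordinates are
\begin{align*}
  (\bm b_v^\ast)_j=\lambda_v^\ast\,d(v)^{\alpha_v}\prod_{w\in\an_v(j)}d(w)^{\alpha_w-\alpha_{\pa(w)}},\qquad j\in\lf(v).
\end{align*}
\end{enumerate}
\end{Theorem}

\begin{Remark}[Comparison with the original proof]
\citet{koike2026a} introduce the supremum $M_v(p)$ of $\Lambda_v$ over vectors with coordinate product $p$. Within an induction, they split it into an inner and an outer supremum, solve for the optimal volumes of the children and prove uniqueness. A second induction gives~(ii), and~(iii) follows by propagating the optimal volumes along paths. Their Remark~2 then expresses the answer through the path sums $\log c_{v,j}-\alpha_v\log d(v)$.

We take the constants $c_{v,w}$ as the starting point. This removes the value functions, the nested suprema and the computation of optimal volumes. Existence and uniqueness of the maximizer are the equality case of~\eqref{eq:bound}, and (i)--(iii) are rearrangements of~\eqref{eq:c}.

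For the tail copula, the original proof tracks the slowly varying factors of $\psi_v$ and $\psi_v^{-1}$, using the inversion theorem for regularly varying functions \citep[Theorem~1.5.12]{bingham1987}. Our proof uses~\eqref{eq:rv} at finitely many fixed values of $s$ and no theorem on regular variation.
\end{Remark}

\begin{Example}[A trivariate nested Clayton copula]
Let the root have as children the leaf $1$ and a vertex $v$ with leaves $2$ and $3$. Take $\psi_r(t)=(1+t)^{-1}$ and $\psi_v(t)=(1+t)^{-1/2}$. Then $c_{r,1}=3$ and $c_{r,2}=c_{r,3}=3/\sqrt2$. In the variables $m_j=x_j/c_{r,j}$,
\begin{align*}
  \frac1{\Lambda_r(\bx)}
  =\frac13\,m_1^{-1}+\frac23\biggl(\frac{m_2^{-2}+m_3^{-2}}{2}\biggr)^{1/2}
  \ge(m_1m_2m_3)^{-1/3},
\end{align*}
with equality exactly when $m_1=m_2=m_3$. Hence $\lambda_r^\ast=2^{1/3}/3$ and $\bm b_r^\ast=(2^{1/3},2^{-1/6},2^{-1/6})$, in agreement with \citet[Example~4~(ii)]{koike2026a}.
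\end{Example}

\section{Conclusion}\label{sec:conclusion}

For completely monotone generators that are regularly varying with negative indices, the tail copula of a nested Archimedean copula is an iterated power mean of the rescaled coordinates $x_j/c_{r,j}$. The orders of the means are negative, and every leaf has total weight $1/d$. The tail copula is therefore at most the geometric mean of the rescaled coordinates, with equality only when they coincide. This observation accounts for the recursion, the closed form and the unique maximizer of the MTCM.

\appendix

\section{Proofs}\label{sec:proofs}

We use two textbook inequalities. First, because its margins are uniform, every copula $C$ has the Lipschitz property $|C(\bu)-C(\bu')|\le\sum_i|u_i-u_i'|$ \citep[Section~2.10]{nelsen2006}. Second, for $a_i>0$ and weights $p_i>0$ with sum $1$, the AM--GM inequality states that $\sum_ip_ia_i\ge\prod_ia_i^{p_i}$, with equality if and only if all $a_i$ are equal \citep[Theorem~9]{hardy1952}.

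\subsection{Proposition~\ref{prop:limit}}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
For $s>0$, put $q_s(t)=\psi(s\psi^{-1}(t))$. Taking $z=\psi^{-1}(t)\to\infty$ in~\eqref{eq:rv} gives $q_s(t)=ts^{-\alpha}+o(t)$. With $s_i=y_i^{-1/\alpha}$, we therefore have $u_i(t)=q_{s_i}(t)+o(t)$. The Lipschitz property and the homogeneity of $\ell$ now give
\begin{align*}
  C_{\psi,\ell}(u_1(t),\dots,u_k(t))
  &=C_{\psi,\ell}(q_{s_1}(t),\dots,q_{s_k}(t))+o(t)\\
  &=q_{\ell(\bm s)}(t)+o(t)
  =t\,\ell(\bm s)^{-\alpha}+o(t).\qedhere
\end{align*}
\end{proof}

\subsection{Corollary~\ref{cor:archimax}}

\begin{proof}[Proof of Corollary~\ref{cor:archimax}]
Proposition~\ref{prop:limit} gives $\Lambda(\bm b;C_{\psi,\ell})=\ell(\bm z)^{-\alpha}$ with $z_j=b_j^{-1/\alpha}$. This substitution is a bijection of $\mathcal B$, and $s\mapsto s^{-\alpha}$ is strictly decreasing, so it remains to show that $\ell$ has a minimum on $\mathcal B$. Being convex, $\ell$ is continuous on $(0,\infty)^d$ and has a minimum on the compact set $\{\bm z\in[0,d]^d:z_1\cdots z_d=1\}$, which contains $(1,\dots,1)$. On the rest of $\mathcal B$, we have $\ell(\bm z)\ge\max_jz_j>d\ge\ell(1,\dots,1)$.
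\end{proof}

\subsection{Proposition~\ref{prop:tree}}

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
At a leaf, $C_j(tx_j)=tx_j$. Suppose that $C_w(t\bx_{\lf(w)})=ty_w+o(t)$ with $y_w>0$ for every child $w$ of $v$. Proposition~\ref{prop:limit}, applied to the Archimedean copula generated by $\psi_v$, gives $C_v(t\bx_{\lf(v)})=t\bigl(\sum_wy_w^{-1/\alpha_v}\bigr)^{-\alpha_v}+o(t)$. The claim follows by induction from the leaves to the root.
\end{proof}

\subsection{Proposition~\ref{prop:bound}}

\begin{proof}[Proof of Proposition~\ref{prop:bound}]
The statement involves only the subtree below the given vertex, so it suffices to prove it for the root. Fix $\bx\in(0,\infty)^d$ and put
\begin{align*}
  m_v=\Lambda_v(\bx_{\lf(v)})/c_{r,v}>0,\qquad v\in\mathcal V.
\end{align*}
Thus $m_r=\Lambda_r(\bx)$, and $m_j=x_j/c_{r,j}$ at the leaves. By~\eqref{eq:c}, we have $(c_{r,v}/c_{r,w})^{1/\alpha_v}=d(w)/d(v)$ for $w\in\ch(v)$. Multiplying~\eqref{eq:tail:recursion} by $c_{r,v}^{1/\alpha_v}$ therefore gives
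\begin{align}\label{eq:mean}
  m_v^{-1/\alpha_v}=\sum_{w\in\ch(v)}\frac{d(w)}{d(v)}\,m_w^{-1/\alpha_v},\qquad v\in\mathcal I.
\end{align}
The weights sum to $1$. Apply the AM--GM inequality and raise both sides to the negative power $-\alpha_vd(v)$ to obtain
\begin{align}\label{eq:local}
  m_v^{d(v)}\le\prod_{w\in\ch(v)}m_w^{d(w)},\qquad v\in\mathcal I.
\end{align}
Now multiply~\eqref{eq:local} over all $v\in\mathcal I$. Each internal vertex other than $r$ occurs once on each side and cancels. What remains is $m_r^d\le\prod_{j\in\mathcal L}m_j$, which is~\eqref{eq:bound}.

Equality in~\eqref{eq:bound} forces equality in every instance of~\eqref{eq:local}. The children of each $v\in\mathcal I$ then share one value of $m$, and this value is $m_v$ by~\eqref{eq:mean}. Hence $m$ is constant on the tree, so $x_j/c_{r,j}$ does not depend on $j$. Conversely, if $m$ is constant on the leaves, then~\eqref{eq:mean} carries that constant up to the root, and equality holds.
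\end{proof}

\subsection{Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Exactly one positive multiple of $(c_{v,j})_{j\in\lf(v)}$ has coordinate product $1$. By Proposition~\ref{prop:bound}, it is the unique maximizer, and
\begin{align}\label{eq:solution}
  \lambda_v^\ast=\prod_{j\in\lf(v)}c_{v,j}^{-1/d(v)},\qquad (\bm b_v^\ast)_j=\lambda_v^\ast\,c_{v,j}.
\end{align}
These identities hold trivially when $v$ is a leaf.

Let $v\in\mathcal I$. Collecting the powers of each $d(v_k)$ in~\eqref{eq:c} and using $d(j)=1$, we find
\begin{align*}
  c_{v,j}=d(v)^{\alpha_v}\prod_{w\in\an_v(j)}d(w)^{\alpha_w-\alpha_{\pa(w)}},\qquad j\in\lf(v).
\end{align*}
Inserting this into~\eqref{eq:solution} gives~(iii). It also gives~(ii), because each $w\in\mathcal I_v\setminus\{v\}$ belongs to $\an_v(j)$ for exactly $d(w)$ leaves $j$.

Finally, splitting off the first factor in~\eqref{eq:c} gives $c_{v,j}=\{d(v)/d(w)\}^{\alpha_v}c_{w,j}$ for $w\in\ch(v)$ and $j\in\lf(w)$. By~\eqref{eq:solution},
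\begin{align*}
  (\lambda_v^\ast)^{d(v)}=\prod_{w\in\ch(v)}\ \prod_{j\in\lf(w)}c_{v,j}^{-1}
  =\prod_{w\in\ch(v)}\bigl\{d(v)^{-\alpha_v}d(w)^{\alpha_v}\lambda_w^\ast\bigr\}^{d(w)}.
\end{align*}
Since $\sum_{w\in\ch(v)}d(w)=d(v)$, taking the $d(v)$th root gives~(i).
\end{proof}

\end{document}
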